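# Minimum Update Counts in Discrete-Time Event-Triggered Extremum Seeking with Raw Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many control updates a discrete-time extremum seeking loop needs when it holds raw demodulated samples and only the triggering instants can be designed. The map is scalar, continuous and unimodal, the noise is bounded, and the measured output stays away from zero near the optimizer. The task is to bring the estimate within $\delta$ of the optimizer and keep it there. One explicit integral $W$ governs the answer. Suppose that the dither has an irrational normalized frequency and a random phase jitter with continuous density, however narrow. If $W>1$, every successful causal trigger makes at least $(1+o(1))\ln k/\ln W$ updates in $k$ steps. If also $2\delta$ is below the dither amplitude, a model-free trigger attains this count with probability arbitrarily close to one. If $W<1$, at least $k^{1-W-o(1)}$ updates are necessary. For a pure sinusoid, almost every frequency and large $W$, the logarithmic law holds with denominator $\ln W+\mathcal O(\ln\ln W)$. With two or more inputs and generic frequencies, a trigger common to all inputs needs linearly many updates.

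## I. Introduction

This paper asks how rarely the extremum seeking (ES) loop of Rodrigues, Oliveira, Krstić and Allgöwer [1] can be updated. In that loop, a trigger selects samples of the demodulated output, and an integrator is driven by the last selected sample. We keep the demodulator, the constant gain, the hold and the integrator, and optimize over all triggers.

Event-triggered ES combines classical ES [2] with relative thresholds [3]. It was developed in continuous time in [4] and in discrete time in [1], [5], where the analysis applies the trigger to an averaged signal. The small-gain design [6] works with the measured signal and adds an offset to the threshold, while [7] treats a filtered scheme as a hybrid system. These works bound the time between events from below, which bounds the number of updates only linearly in time. They give neither a sublinear count nor a lower bound over all triggers. For the rule of [1], linear growth actually occurs (Remark 1).

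We show that timing alone can make the count logarithmic. Let $\epsilon$ be the step size, $a$ the dither amplitude and $K$ the gain. For a noise-free scalar map $Q$ that does not vanish near its optimizer $\theta^*$, the governing number is

$$W=\frac{1}{\pi\epsilon a|K|}\int_{\theta^*-\delta}^{\theta^*+\delta}\frac{d\theta}{|Q(\theta)|}.$$

With phase jitter, $W>1$ and $2\delta<a$, the optimal count is asymptotic to $\ln k/\ln W$. For $W<1$ it is at least polynomial (Theorem 1). Without jitter, continued fractions give the same leading constant for large $W$ and almost every frequency (Theorem 2). Theorem 3 treats several inputs.

The analysis uses the original trajectories rather than an average system. Each sample receives a *reserve*, which measures how long it could be held, and we show that an update multiplies the reserve by $W$ at best. The threshold $1$ and the exponent $1-W$ are those of the random covering problems of Mandelbrot [8] and Shepp [9]. Acceptance levels inversely proportional to the remaining time go back to Moser's stopping problem [10]. Confinement with switching costs was studied for a Brownian particle in [11]. No theorem of these four works is used below.

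The lower bounds depend on the transmission of raw samples at discrete instants. A sensor that could send the number zero, or sample an exact zero crossing, could stop the integrator. All counts are asymptotic, and the duration of the transient is not optimized.

## II. Preliminaries

**Notation.** We write $\langle t\rangle$ for the distance from $t$ to the nearest integer, and $t^+=\max\{t,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

For irrational $\beta$, let $g_j$ be its partial quotients and $q_j$ the denominators of its convergents. We use the following facts [12].

- **(F1)** For $j\ge1$, $1/(2q_{j+1})<\langle q_j\beta\rangle<1/q_{j+1}$, and $\langle k\beta\rangle\ge\langle q_j\beta\rangle$ for $1\le k<q_{j+1}$. Also $g_jq_{j-1}\le q_j\le(g_j+1)q_{j-1}$ and $q_j\ge2^{(j-1)/2}$.
- **(F2)** Any $q_j$ consecutive multiples of $\beta$ meet every closed arc of length $2/q_j$ modulo one. Indeed, they differ from an equally spaced grid by errors of one sign and of size less than $1/q_j$.
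- **(F3)** For almost every $\beta$, the mean $j^{-1}\sum_{i\le j}\sqrt{g_i+1}$ tends to a finite absolute constant, $\ln q_j=\mathcal O(j)$, and $\limsup g_j/j=\infty$.

## III. Problem Formulation

### A. Closed-Loop System

Let $\omega$ be the dither frequency and $\nu=\omega\epsilon$. Consider

$$s[k]=\sin(\nu k+\xi[k]),\qquad \theta[k]=\hat\theta[k]+as[k],$$

$$y[k]=Q(\theta[k])+\eta[k],\qquad \hat G[k]=as[k]y[k],$$

$$\hat\theta[k+1]=\hat\theta[k]-\epsilon K\hat G[k_l],\qquad k\in[k_l,k_{l+1}). \tag{1}$$

Here $k_0=0$ and $\xi[0]=0$, so the loop starts at rest. The dither is *pure* if $\xi\equiv0$. It is *jittered* if $\xi[1],\xi[2],\dots$ are i.i.d., independent of the noise, with a continuous density $f$ on the circle. The loop of [1] has a pure dither and no noise.

Fix $\delta>0$ and let $J=[\theta^*-\delta,\theta^*+\delta]$ and $J_a=[\theta^*-\delta-a,\theta^*+\delta+a]$.

**Assumption 1.**

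1. $Q$ is continuous, strictly decreasing to the left of $\theta^*$ and strictly increasing to its right, and $\epsilon,a,K>0$.
2. The noise is i.i.d. with zero mean and $|\eta[k]|\le\bar\eta$, where $\bar\eta\ge0$ is known.
3. $|Q|>\bar\eta$ on $J_a$.
4. $\nu/\pi$ is irrational and $\hat\theta[0]\notin J$.

Maximization is covered by changing the signs of $y$ and $K$. Put $\gamma=\epsilon aK$ and call

$$v[k]=-\epsilon K\hat G[k]=-\gamma s[k]y[k]$$

the *offer* at time $k$. The estimate advances at each step by the last accepted offer.

A *trigger* is any causal, possibly randomized, choice of the instants $k_l$. It may know $Q$. It is *model-free* if it uses only $\hat\theta[0]$, the design parameters, $\bar\eta$, and the observed $s$ and $y$. We write $\mathcal F_k$ for the history up to time $k$, and define the update count and the success event by

$$N[k]=\max\{l:k_l\le k\},\qquad \mathcal S=\{\hat\theta[k]\in J\text{ for all large }k\}.$$

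On $\mathcal S$, eventually $|\theta[k]-\theta^*|\le a+\delta$. Offers made inside $J$ are almost surely nonzero, so success requires infinitely many updates.

Define

$$\rho(x)=\frac1{\pi\gamma}\,\mathbb E\frac1{|Q(x)+\eta[0]|},\qquad W=\int_J\rho(x)\,dx. \tag{2}$$

Let $Q_-=\min_{J_a}|Q|-\bar\eta$, $Q_+=\max_{J_a}|Q|+\bar\eta$ and $\kappa=Q_+/Q_-$. While $\hat\theta[k]\in J$, the output has a fixed sign and $Q_-\le|y[k]|\le Q_+$. Moreover,

$$\frac{2\delta}{\pi\gamma Q_+}\le W\le\frac{2\delta}{\pi\gamma Q_-}. \tag{3}$$

**Remark 1.** The rule of [1] fires when $\alpha|\hat G[k_l]-\hat G[k]|>\sqrt\sigma|\hat G[k]|$, with $\sigma<1$. Its standing assumption reads $\alpha>\sqrt{2+14z^2}/(1+z)$ for a certain $z\in(-1,1)$, which forces $\alpha>1$. Every sign change of $\hat G$ then causes an update; see [6] for the continuous-time counterpart. For a pure dither with $0<\nu<\pi$, a successful run therefore has $\liminf N[k]/k\ge\nu/\pi$.

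### B. Reserve and Its Estimation

**Definition 1 (Model and Reserve).** A *model* is a closed interval $\hat J$ with a positive function $\hat\rho$ on it. It is *$\mu$-accurate* if $\hat J\subset J$, the length of $\hat J$ is at least $2\delta-\mu$, and $|\hat\rho/\rho-1|\le\mu$ on $\hat J$.

For $x\in\hat J$, let $R_+(x)$ and $R_-(x)$ be the integrals of $\hat\rho$ over the parts of $\hat J$ to the right and to the left of $x$. Their sum $\hat W$ does not depend on $x$. The *reserve* of a step $v\ne0$ at $x$ is

$$I(x,v)=R_{\operatorname{sign}v}(x)/|v|.$$

The sensor builds a model from its readings, without transmitting anything. Fix a failure probability $p\in(0,1)$. The *cells* of level $j\ge1$ are the intervals $[i2^{-j},(i+1)2^{-j})$, $i\in\mathbb Z$. Give each cell $E$, of level $j=j(E)$, a quota $n_E\ge j$ such that

$$4\sum_E\exp\left(-\frac{n_E4^{-j}}{2(j+\bar\eta)^2}\right)\le\frac p2. \tag{4}$$

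Once $n_E$ inputs have fallen in $E$, the cell is *recorded*. The sensor then stores the means $\bar y_E$ of $y$ and $\bar z_E$ of $\min\{j,1/|y|\}$ over these inputs.

Consider the recorded cells $E$ for which some recorded cell $E'$ of the same level $j$, to the right of $E$, has $\bar y_{E'}<\bar y_E-2^{1-j}$. Let $\theta_-$ be the largest of their left endpoints, or $-\infty$ if there are none. Define $\theta_+$ symmetrically. The current model is

$$\hat J=[\theta_+-\delta,\theta_-+\delta],\qquad \hat\rho(x)=\bar z_E/(\pi\gamma),$$

where $E$ is the finest recorded cell containing $x$. If there is no such cell, put $\hat\rho(x)=1$. The interval $\hat J$ is initially empty and can only grow.

### C. Event-Triggering Mechanisms

Both mechanisms begin with the same start-up, which has a design parameter $\bar v>0$ and uses one update.

**Definition 2 (Start-Up).** Accept the first offer with $0<|v[k]|\le\bar v$ such that either $v[k]>0$ and $\hat\theta[k]<\theta_-$, or $v[k]<0$ and $\hat\theta[k]>\theta_+$. Hold it. The start-up ends at the first later time $k'$ with

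$$\theta_+-\delta/2\le\hat\theta[k']\le\theta_-+\delta/2. \tag{5}$$

**Definition 3 (Reserve Trigger).** After $k'$, fire whenever

$$I(\hat\theta[k],v[k])>\hat W\,I(\hat\theta[k],v[k_l]). \tag{6}$$

The model in (6) is refreshed at $k'$ and after each update, and is frozen in between. If the estimate leaves $\hat J$, the rule may continue arbitrarily.

**Definition 4 (Continued-Fraction Trigger).** Let $\beta=\nu/(2\pi)$, $\bar\theta=\hat\theta[k']$ and $\lambda=\hat W/\ln\hat W$, with $\hat W$ taken at time $k'$. Let $q_*$ be the first convergent denominator of $\beta$ that is at least $8$.

The first *checkpoint* is the first denominator exceeding $\max\{k',4\lambda+8\}$. Until then, accept every offer that points toward $\bar\theta$ and has $\langle k\beta\rangle\le2/q_*$. At each checkpoint $q_j$, fire, put $D=q_{j+1}$, and proceed as follows.

1. *Cruise.* If $|\hat\theta[q_j]-\bar\theta|\le\delta/4$, the next checkpoint is the largest denominator not exceeding $\lambda D$.
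2. *Correction.* Otherwise:
   - Accept the first later offer that points toward $\bar\theta$ and has $\lambda/D\le\langle k\beta\rangle\le(\lambda+2)/D$.
   - Once the estimate has reached or crossed $\bar\theta$, fire at the first time $t$ with $\langle t\beta\rangle\le1/D$.
   - Let $q\le t<q'$ be consecutive denominators. Fire at the first multiple of $q$ after $t$, if it precedes $q'$. The next checkpoint is $q'$.

Both mechanisms are model-free.

## IV. Stability and Update Analysis

Theorem 1 gives the optimal count and the critical tolerance for a jittered dither.

**Theorem 1.** *Consider (1) under Assumption 1, with a jittered dither.*

*(a) If $W\ge1$, every trigger satisfies, almost surely on $\mathcal S$,*

$$\liminf_{k\to\infty}\frac{N[k]}{\ln k}\ge\frac1{\ln W},$$

*where the right side is infinite for $W=1$.*

*(b) If $W<1$, every trigger satisfies, almost surely on $\mathcal S$,*

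$$\liminf_{k\to\infty}\frac{\ln N[k]}{\ln k}\ge1-W.$$

*If in addition $f>0$ everywhere, then $\mathbb P(\mathcal S)=0$ for every trigger.*

*(c) Let $W>1$ and $2\delta<a$. For all sufficiently small $\bar v$, independently of $\hat\theta[0]$, the trigger of Definitions 2 and 3 has the following property. With probability at least $1-p$, the event $\mathcal S$ occurs and*

$$\lim_{k\to\infty}\frac{N[k]}{\ln k}=\frac1{\ln W}.$$

*Proof.* Parts A and B establish two lemmas. Part C proves the lower bounds, and Part D shows that the bound in (a) is attained.

### *A. Learning and Start-Up*

**Lemma 1.** *Let $2\delta<a$, with either dither. There is an event $\mathcal G$ of probability at least $1-p/2$ with these properties.*

*(i) Fix $\mu>0$. On $\mathcal G$, the time $k'$ is finite, $|\hat\theta[k']-\theta^*|\le\delta/2$, and all models from time $k'$ on are $\mu$-accurate. This holds outside an event whose probability tends to zero with $\bar v$, uniformly in $\hat\theta[0]$. For a pure dither without noise, it holds surely for small $\bar v$.*

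*(ii) Almost surely on $\mathcal G\cap\mathcal S$, if $v[k_l]\to0$, then the models are eventually $\mu$-accurate for every $\mu>0$.*

*Proof of Lemma 1.* Let $\mathcal G$ be the event that every stored mean of level $j$ is within $2^{-j}$ of the mean of the conditional expectations of its terms, each given its input. Each input is fixed before its noise is drawn. Hence the Azuma–Hoeffding inequality and (4) give $\mathbb P(\mathcal G)\ge1-p/2$. Without noise, $\mathcal G$ is certain.

On $\mathcal G$, a comparison defining $\theta_-$ yields $\theta\in E$ and $\theta'\in E'$ with $Q(\theta)>Q(\theta')$, so $\theta<\theta^*$. Thus $\theta_-\le\theta^*\le\theta_+$ and $\hat J\subset J$.

Call a level *complete* when all its cells meeting $J$ are recorded. We may assume $\mu\le\delta/4$. On $\mathcal G$, completeness of a sufficiently high level $j$ makes the current model and all later ones $\mu$-accurate. For $\hat\rho$ this follows from uniform continuity. For $\hat J$, compare the cell containing $\theta^*$ with those containing $\theta^*\pm\mu/4$.

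For each $h>0$ there is $M$ such that any $M$ consecutive values $s[k]$, $k\ge1$, are $h$-dense in $[-1,1]$ with probability at least $c(h)>0$. Indeed, long orbits of the rotation are nearly dense, and with positive probability all $M$ jitters lie in one short arc. For a pure dither this probability is one. Disjoint blocks are independent.

Take $j$ so large that $2\delta+2^{-j}<a$, and then take $h$ small. If the estimate stays in $J$ and moves slowly enough during an $h$-dense block, every cell of level $j$ meeting $J$ receives an input. A fixed finite number of such blocks completes the level. This proves (ii).

For (i), suppose $x_0=\hat\theta[0]<\theta^*-\delta$; the other case is symmetric. While the loop rests, every cell inside $(x_0-a,x_0+a)$ is eventually recorded, so eventually $\theta_->x_0$. Offers in $(0,\bar v]$ also recur almost surely:

- If $Q(x_0)+\eta$ is not almost surely zero, small values of $s$ of a suitable sign produce them with positive probability.
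- Otherwise $\eta=0$ and $Q(x_0)=0$, and every small $s\ne0$ produces one, because $Q$ is decreasing at $x_0$.

The estimate therefore moves toward $\theta^*$. After entering $J$, it spends at least $\delta/(2\bar v)-2$ steps at distance more than $\delta/2$ from $\theta^*$. On $\mathcal G$, (5) cannot hold during these steps. With probability tending to one as $\bar v\to0$, they complete the required level. The interval in (5) then contains $[\theta^*-\delta/4,\theta^*+\delta/4]$, so the estimate reaches it. ∎

### *B. Distribution of the Offers*

Consider a hold that starts at a stopping time $\tau$, with step $w\ne0$ and a frozen $\mu$-accurate model, $\mu\le1/2$. Probabilities concerning this hold are conditional on $\mathcal F_\tau$. As long as $x_k=\hat\theta[\tau]+(k-\tau)w$ lies in $\hat J$, put

$$i_k=I(x_k,w),\qquad d_k=i_{k-1}-i_k.$$

Let $Z_k$ be the reserve of the offer that would be made at position $x_k$ and time $k$, and let $F_k(t)=\mathbb P(Z_k>t)$. The $Z_k$ are independent. The decrement $d_k$ is the mean of $\hat\rho$ between $x_{k-1}$ and $x_k$. Also $Z_k\le C/|s[k]|$ and $\mathbb P(|s[k]|\le u)\le Cu$. Hence

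$$c\le d_k\le C,\qquad F_k(t)\le C/t. \tag{7}$$

Put $m_k=\pi\big(f(-\nu k)+f(\pi-\nu k)\big)$.

**Lemma 2.** *For every $\zeta\in(0,1/12)$ there are $\mu>0$, $t_0\ge1$ and $C$ with the following property. If the model is $\mu$-accurate and $i_\tau\ge t_0$, then*

$$\left|\frac{tF_k(t)}{\hat Wd_k}-m_k\right|\le\zeta\qquad(t\ge t_0). \tag{8}$$

*Moreover, for $\chi\in[-1,0]$, $|h|\le2\zeta$, $b\ge0$ and any $T\ge\tau$ with $x_T\in\hat J$ and $i_T+b\ge t_0$,*

$$\left|\sum_{k=\tau+1}^{T}(m_k+h)d_k(i_k+b)^\chi-\Phi\right|\le3\zeta\Phi+C(i_T+b)^\chi, \tag{9}$$

*where $\Phi=\int_{i_T+b}^{i_\tau+b}t^\chi dt$.*

*Proof of Lemma 2.* Up to a null event, $Z_k>t$ means that the offer lies in $(-R_-(x_k)/t,\,R_+(x_k)/t)$. The length of this interval is $\hat W/t$ at every position.

Condition on $\eta[k]$. The event forces $s[k]=\mathcal O(1/t)$, and in that range $y[k]=(Q(x_k)+\eta[k])(1+o(1))$ uniformly as $t\to\infty$. The admissible values of $s[k]$ therefore form a set of measure

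$$\frac{(1+o(1))\hat W}{t\gamma|Q(x_k)+\eta[k]|}.$$

On this set the density of $s[k]$ is $m_k/\pi+o(1)$, uniformly in $k$. Averaging over the noise gives $tF_k(t)=\hat W\rho(x_k)(m_k+o(1))$. Since $|w|\le\hat W/t_0$, we have $d_k/\rho(x_k)\to1$ uniformly as $\mu\to0$ and $t_0\to\infty$. This proves (8).

By uniform equidistribution of the rotation, there is $M$ such that the mean of $m_k$ over any $M$ consecutive indices is within $\zeta/2$ of one. Split the sum in (9) into blocks of length $M$. On a full block, $d_k(i_k+b)^\chi$ varies by a factor $1+o(1)$ as $\mu\to0$ and $t_0\to\infty$, and its sum is $1+o(1)$ times the corresponding part of $\Phi$. As $m_k$ is bounded, the relative error on the block is at most $\zeta/2+2\zeta+o(1)\le3\zeta$. The last incomplete block contributes at most $C(i_T+b)^\chi$. ∎

### *C. Lower Bounds for Every Trigger*

Use the exact model $(J,\rho)$. Fix $r\in(0,1)$ and $\Lambda>W/(1-r)$, and choose $\zeta$ with $(1+3\zeta)W\le(1-r)\Lambda$.

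Fix $l_0\ge1$ and condition on a history in which $k_{l_0}$ is finite and $\hat\theta[k_{l_0}]\in J$. For $l\ge l_0$, let $I_l=I(\hat\theta[k_l],v[k_l])$ if $k_l$ is finite and the estimate has stayed in $J$ on $[k_{l_0},k_l]$. Otherwise let $I_l=0$. We claim that

$$\mathbb E[I_{l+1}^r\mid\mathcal F_{k_l}]\le\Lambda^rI_l^r+C. \tag{10}$$

After an exit from $J$ there is nothing to prove. If $I_l<t_0$, then by (7) only boundedly many offers precede the exit of the held trajectory, and each has a bounded $r$-th moment. So (10) holds.

Otherwise put $\tau=k_l$, $b=t_0\max\{1,1/\Lambda\}$ and $z_k=i_k+b$. Let $T$ be the earlier of $k_{l+1}$ and the last $k$ with $x_k\in J$. With $X_k=(Z_k^r-\Lambda^rz_k^r)^+$,

$$I_{l+1}^r\le\Lambda^rz_T^r+\sum_{k=\tau+1}^TX_k. \tag{11}$$

By (8),

$$\mathbb EX_k=\int_{\Lambda z_k}^\infty rt^{r-1}F_k(t)\,dt\le\frac{rW\Lambda^{r-1}}{1-r}(m_k+\zeta)d_kz_k^{r-1}.$$

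By (9), the sum of these bounds up to any value of $T$ is at most $\Lambda^r(z_\tau^r-z_T^r)+C$. Causality gives $\{T\ge k\}\in\mathcal F_{k-1}$, so each $X_k$ may be replaced by its mean when taking expectations in (11). The terms in $z_T$ cancel, and $z_\tau^r\le I_l^r+b^r$. This proves (10).

Let $S_L=\sum_{l_0\le l<L}I_l^r$. If the estimate never leaves $J$ after $k_{l_0}$, then (7) gives $k_{l+1}-k_l\le CI_l$. Therefore

$$(k_L-k_{l_0})^r\le CS_L. \tag{12}$$

The union of these confinement events over $l_0$ is $\mathcal S$, up to a null set.

Suppose $W\ge1$. Then $\Lambda>1$, and (10) gives $\mathbb ES_L=\mathcal O(\Lambda^{rL})$. By Markov's inequality and Borel–Cantelli, $S_L\le L^2\Lambda^{rL}$ eventually. Hence $\limsup L^{-1}\ln k_L\le\ln\Lambda$. Let $r\to0$ and $\Lambda\to W$ along a sequence. Since $k<k_{N[k]+1}$, part (a) follows.

Suppose $W<1$, and take $r<1-W$ and $\Lambda<1$. Then $\sup_l\mathbb EI_l^r<\infty$. Borel–Cantelli along $L=2^j$ and monotonicity give $S_L=\mathcal O(L\ln^2L)$. By (12), $\liminf\ln N[k]/\ln k\ge r$. Letting $r\to1-W$ proves the first statement in (b).

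For the second statement, Fatou's lemma gives $\liminf I_l<\infty$ almost surely. Fix an integer $A$, and suppose that $\hat\theta[k_l]\in J$ and its reserve is at most $A$. Since $f>0$, there is a probability bounded below that the next $M$ values of $s$ all have the sign of $s[k_l]$ and modulus at least $1/2$. While the estimate stays in $J$, these offers point in the held direction and have size at least $\gamma Q_-/2$. For large $M=M(A)$, the estimate then leaves $J$ whatever the trigger does. By Lévy's zero–one law, permanent confinement with $I_l\le A$ infinitely often has probability zero. Hence $\mathbb P(\mathcal S)=0$.

### *D. Attainment by the Reserve Trigger*

Consider one hold under (6), with initial reserve $I=i_\tau$. Let $T$ be its firing time, and let $T^*$ be the last $k$ with $x_k\in\hat J$ and $i_k\ge\sqrt I$. Say that the hold *fails* if $T>T^*$. Otherwise let $I'$ be the initial reserve of the next hold.

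Fix $r\in(0,1/4]$ and $\varrho>W^{-r}/(1-r^2)$. We claim that there are $\mu$ and $I_*$ such that, if the model is $\mu$-accurate and $I\ge I_*$, then

$$\mathbb P(\text{failure})\le I^{-r},\qquad \mathbb E\big[(I')^{-r};\ \text{no failure, next model $\mu$-accurate}\big]\le\varrho I^{-r}. \tag{13}$$

The rule fires when $Z_k>\hat Wi_k$. For large $I$ and $\tau<k\le T^*$, (8) and (9) with $\chi=-1$ give

$$\mathbb P(T\ge k)\le\exp\Big(-\sum_{\tau<j<k}\frac{(m_j-\zeta)d_j}{i_j}\Big)\le(1+\zeta)\Big(\frac{i_k}{I}\Big)^{1-3\zeta}. \tag{14}$$

Since $i_{T^*}\le\sqrt I+C$, the failure probability is at most $2I^{-3/8}\le I^{-r}$.

For $t\ge t_0$, both sides of (8) yield

$$\mathbb E[Z_k^{-r};Z_k>t]=t^{-r}F_k(t)-r\int_t^\infty z^{-r-1}F_k(z)\,dz\le\frac{\hat Wd_k(m_k+2\zeta)}{(1+r)t^{1+r}}.$$

Take $t=\hat Wi_k$, multiply by (14), and sum using (9) with $\chi=-r-3\zeta$. This gives

$$\mathbb E[Z_T^{-r};T\le T^*]\le\frac{(1+\zeta)\hat W^{-r}}{(1+r)I^{1-3\zeta}}\left(\frac{(1+3\zeta)I^{1-r-3\zeta}}{1-r-3\zeta}+C\right).$$

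Refreshing the model can only enlarge $\hat J$. If the new model is also $\mu$-accurate, then $I'\ge Z_T(1-\mu)/(1+\mu)$. Choosing $\zeta$ small, and then $\mu$ small and $I_*$ large, proves (13).

*Confinement.* Because $W>1$, we can choose $r$ and $\varrho$ as above with $\varrho<1$. Number the holds from $k'$ on by $i=0,1,\dots$, and let $I_i$ now denote their initial reserves. If the model at $k'$ is $\mu$-accurate, then (5) gives $I_0\ge c/\bar v$.

Let $V_i=I_i^{-r}$ if models $0,\dots,i$ are $\mu$-accurate and all earlier holds started with reserve at least $I_*$ and did not fail. Otherwise let $V_i=0$. By (13), $\mathbb EV_i\le C\bar v^r\varrho^i$. The probability that some hold with $V_i>0$ starts below $I_*$ or fails is at most

$$(I_*^r+1)\sum_i\mathbb EV_i\le C\bar v^r.$$

Combine this with Lemma 1(i). For small $\bar v$, there is an event of probability at least $1-p$ on which $\mathcal G$ holds, all these models are $\mu$-accurate, and every hold starts with reserve at least $I_*$ and does not fail. On this event the estimate stays in $J$ from time $k'$ on.

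*Exact count.* On the same event, $\sum V_i<\infty$ almost surely. Thus $I_i\to\infty$, and the held steps tend to zero. By Lemma 1(ii), the models become arbitrarily accurate. For every admissible pair $(r,\varrho)$, the hypotheses of (13) therefore hold from some index on.

Restart the definition of $V_i$ at each fixed index, using this pair. Markov's inequality and Borel–Cantelli give $I_i^{-r}\le i^2\varrho^i$ eventually. Letting $\varrho$ decrease to its bound, we obtain

$$\liminf_{i\to\infty}\frac{\ln I_i}{i}\ge\ln W+\frac{\ln(1-r^2)}{r}.$$

The right side tends to $\ln W$ as $r\to0$.

For $i\ge1$, hold $i$ starts at $k_{i+1}$, so $I_i\le C/|s[k_{i+1}]|$. By Borel–Cantelli, $|s[k]|\ge1/(k\ln^2k)$ eventually. Hence $\liminf l^{-1}\ln k_l\ge\ln W$, which gives $\limsup N[k]/\ln k\le1/\ln W$. Together with (a), this proves (c). ∎

Theorem 2 concerns the pure sinusoid of [1]. Its lower bounds hold even for triggering instants chosen with knowledge of the future.

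**Theorem 2.** *Consider (1) under Assumption 1, with a pure dither. There are constants $W_0$ and $C$, depending only on $\kappa$, such that the following statements hold.*

*(a) Let $W\ge W_0$ and $2\delta<a$. For small $\bar v$, the trigger of Definitions 2 and 4 achieves $\mathcal S$ and*

$$\limsup_{k\to\infty}\frac{N[k]}{\ln k}\le\frac1{\ln W-\ln\ln W-C} \tag{15}$$

*with probability at least $1-p$, and surely if there is no noise.*

*(b) For almost every $\nu$, if $W\ge W_0$, every successful sequence of triggering instants satisfies*

$$\liminf_{k\to\infty}\frac{N[k]}{\ln k}\ge\frac1{\ln W+2\ln\ln W+C}.$$

*(c) For almost every $\nu$, if $\kappa W<1$, every successful sequence satisfies $\limsup N[k]/\ln k=\infty$.*

*Proof.* We treat the construction first and the lower bounds second.

### *A. Confinement and Upper Bound*

By Lemma 1(i), we may assume $|\bar\theta-\theta^*|\le\delta/2$, $\hat W\in[W/2,2W]$ and $q_*\bar v\le\delta/4$. We show inductively that the estimate stays within $\delta/2$ of $\bar\theta$, and hence in $J$.

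Put $B_+=2\pi\gamma Q_+$ and $B_-=4\gamma Q_-$. Inside $J$, every offer satisfies $|v[k]|\le B_+\langle k\beta\rangle$. If $\langle k\beta\rangle\le1/4$, it also satisfies $|v[k]|\ge B_-\langle k\beta\rangle$. Its direction is determined by the side of zero on which $k\beta$ lies modulo one. Define

$$\Delta=B_+\lambda,\qquad A=3+\frac{\delta}{2B_-\lambda}.$$

By (3), $\Delta=\mathcal O(\delta/\ln W)$ and $A=\mathcal O(\ln W)$, with constants depending only on $\kappa$. For large $W_0$ we thus have $\lambda\ge2$, $\Delta\le\delta/32$ and $(2A+1)B_+\le\Delta$.

Before the first checkpoint, the estimate moves away from $\bar\theta$ only after starting at that point or passing through it. By (F2), it is turned back within $q_*$ steps. Its distance from $\bar\theta$ is therefore at most $\max\{q_*\bar v,2B_+\}\le\delta/4$.

At a checkpoint, (F1) bounds the accepted step by $B_+/D$. A cruise lasts at most $\lambda D$ steps, so it moves the estimate by at most $\Delta$. It uses one update and multiplies $D$ by more than $\lambda$.

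A correction starts at a distance in $(\delta/4,\delta/4+\Delta]$ from $\bar\theta$. Its three stages behave as follows.

- By (F2), the first update comes within $D$ steps. During this wait the estimate moves by at most $B_+$, so its distance stays in $[\delta/8,\delta/2]$.
- The new speed lies between $B_-\lambda/D$ and $2\Delta/D$. Reaching $\bar\theta$ takes between $D$ and $\delta D/(2B_-\lambda)+1$ steps. By (F2), the second update follows within $D-1$ further steps. Thus $D\le t\le AD$, and the overshoot is at most $2\Delta$.
- We have $D\le q\le AD$. The next update comes within $q$ steps, at speed at most $B_+/D$, which adds at most $AB_+$. If it occurs at a multiple $t'<q'$ of $q$, then $t'/q\le A+1$ and $\langle t'\beta\rangle\le(A+1)/q'$. Holding until $q'$ adds at most $(A+1)B_+$.

A correction therefore ends within $3\Delta$ of $\bar\theta$. It uses at most four updates and does not decrease $D$. This proves confinement.

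At least $\delta/(4\Delta)-3\ge c\ln W$ cruises separate two corrections. A cruise ends no earlier than its own value of $D$, so at most $1+\ln k/\ln\lambda$ cruises are completed by time $k$. Hence

$$N[k]\le\Big(1+\frac C{\ln W}\Big)\frac{\ln k}{\ln\lambda}+\mathcal O(1),$$

where the last term includes the finitely many updates before the first checkpoint. Since $\ln\lambda=\ln W-\ln\ln W+\mathcal O(1)$, (15) follows.

### *B. Lower Bounds*

Now let $\beta=\nu/\pi$ satisfy (F3), and let $q_j,g_j$ refer to this number. Suppose that the estimate stays in $J$ from $k_{l_0}$ on. No subsequent hold moves it by more than $2\delta$. By (3),

$$k_{l+1}-k_l\le\frac{\pi\kappa W}{\sin(\pi\langle k_l\beta\rangle)}\le\frac{\pi\kappa W}{2\langle k_l\beta\rangle}\qquad(l\ge l_0). \tag{16}$$

Put $\Lambda=1+\pi\kappa W$. By (F1), $k_l<q_j$ implies $k_{l+1}\le\Lambda q_j$ for $j\ge2$.

Let $D_0>k_{l_0}$ be such a denominator, and let $D_i=q_{j_i}$ be the first denominator exceeding $\Lambda D_{i-1}$. Then $k_{l_0+i}<D_i$ and $D_i\le(g_{j_i}+1)\Lambda D_{i-1}$. The indices $j_i$ are distinct. With $z_i=i^{-1}\ln D_i$, Jensen's inequality gives

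$$z_i\le\frac{\ln D_0}i+\ln\Lambda+2\ln\Big(\frac1i\sum_{j\le j_i}\sqrt{g_j+1}\Big).$$

By (F1) and (F3), the inner sum is at most $C\ln D_i$ for large $i$, with $C$ absolute. Thus $z_i\le\ln\Lambda+2\ln z_i+C$. This first gives $z_i\le2\ln\Lambda+C$, and substitution then gives $z_i\le\ln W+2\ln\ln W+C$. Part (b) follows.

For (c), choose $h>0$ with $\kappa W<1-3h$. Fix a large $j$, and put $\vartheta=\langle q_j\beta\rangle$ and $u_l=k_l\vartheta$, so that $u_{l_0}\le h$.

If $u_l\le h$, then $k_l<q_{j+1}$. By (F1) and (16),

$$u_{l+1}-u_l\le\frac{\pi\kappa W\vartheta}{\sin\pi\vartheta}\le1-3h.$$

Hence the first $u_l$ above $h$ is at most $1-2h$.

If $h\le u_l\le1-h$, then $q_j\langle k_l\beta\rangle\ge\langle k_lq_j\beta\rangle=\langle u_l\rangle\ge h$. Now (16) gives $u_{l+1}-u_l\le2/(hg_{j+1})$.

Crossing $[1-2h,1-h]$ therefore takes at least $h^2g_{j+1}/2$ updates, all before time $1/\vartheta<2q_{j+1}$. By (F3), $N[2q_{j+1}]/\ln(2q_{j+1})$ is unbounded. ∎

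Finally, consider (1) with $n\ge2$ inputs and $s[k]=(\sin\nu_1k,\dots,\sin\nu_nk)^\top$. Let $J$ be the cube of half-width $\delta$ about $\theta^*$. Assume that, whenever $\hat\theta[k]\in J$, the output has a fixed sign and $0<Q_-\le|y[k]|\le Q_+$. Put $\kappa=Q_+/Q_-$ and $W=2\delta/(\pi\gamma Q_+)$.

**Theorem 3.** *(a) Let $\hat\theta[0]\notin J$. For almost every $(\nu_1,\dots,\nu_n)$, every successful sequence of triggering instants common to all inputs satisfies*

$$\liminf_{k\to\infty}\frac{N[k]}k\ge c_n(\kappa W)^{-n/(n-1)},$$

*where $c_n>0$ depends only on $n$.*

*(b) Let every $\nu_i/\pi$ be irrational, let $W\ge W_0$, and let $\hat W\in[W/2,2W]$ be given. Suppose that at time $k'$ each coordinate is within $\delta/2$ of its optimum, with held step of size at most $\delta/(4q_*)$ for its own $q_*$. Then Definition 4, run separately for each input, keeps $\hat\theta$ in $J$, and each input satisfies (15).*

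*Proof.* Part A of the proof of Theorem 2 uses only these initial conditions, (3), and the sign and bounds of $y$. Applying it to all coordinates simultaneously proves (b).

For (a), let $h_k=\max_i\langle k\nu_i/\pi\rangle$ and $L=\pi\kappa W/2$. As in (16), eventually $k_{l+1}-k_l\le L/h_{k_l}$. For any $M>0$,

$$T\le\mathcal O(1)+MN[T]+\int_M^\infty\#\{1\le k\le T:h_k<L/u\}\,du. \tag{17}$$

For almost every frequency vector, Schmidt's discrepancy theorem [13] gives, uniformly in $h$,

$$\#\{1\le k\le T:h_k<h\}\le(2h)^nT+\mathcal O(\ln^{n+2}T).$$

Since $n\ge2$, Borel–Cantelli also gives $h_k\ge ck^{-2/3}$ for almost every frequency vector. The integrand in (17) thus vanishes for $u>CT^{2/3}$, and the integral is at most $(2L)^nM^{1-n}T+o(T)$. Choosing $M^{n-1}=2(2L)^n$ yields $\liminf N[T]/T\ge1/(2M)$. ∎

Part (b) concerns holding a point already reached. Part (a) does not cover rationally related frequencies, such as those of [5].

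## V. Numerical Example

The figures below are evaluations of the formulas, not simulations. Take the noise-free example of [1]: $Q(\theta)=2-0.35(\theta-3)^2$, $a=0.1$, $\epsilon=0.18$, $\omega=7$ and $\hat\theta[0]=0.5$. Then

$$W=\frac{2\operatorname{artanh}(\sqrt{0.175}\,\delta)}{\pi\epsilon a|K|\sqrt{0.7}}.$$

For $|K|=0.05$ and $\delta=0.04$, we get $W\approx14.1$. With a jittered dither, the reserve trigger asymptotically spends $0.87$ updates per tenfold increase of the running time, and no trigger spends fewer. With the pure dither, a successful run of the rule of [1] under its standing assumption updates at least 40% of the samples. The simulation reported in [1] uses $\alpha=0.74$, which lies outside that assumption.

For the gain $|K|=240$ of [1], even the tolerance $\delta=1$ gives only $W\approx0.079$. With a jittered dither, every trigger that meets this tolerance eventually makes more than $k^{0.92}$ updates.

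## VI. Conclusions

For scalar discrete-time ES with held raw samples, a nonvanishing output and phase jitter, the integral $W$ determines the cost in updates. When $W>1$ and $2\delta<a$, the optimal count is asymptotic to $\ln k/\ln W$, and a model-free rule attains it with probability arbitrarily close to one. When $W<1$, the count is at least polynomial, and success is impossible if the jitter density is everywhere positive. For the pure sinusoid, the same leading constant holds at large $W$ and almost every frequency.

The exact critical value of $W$ for the pure sinusoid remains open. So does the attainability of the exponent $1-W$ under narrow jitter. Washout filters, which can make the output vanish near the optimizer, and drifting optimizers also lie outside the present results.
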